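\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}

\title{\sf Exact SDP Relaxation for SOS-convex Semi-algebraic Programs: A Proof by a Single Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chieu, Feng, Gao, Li and Wu proved that, under strict feasibility conditions, one semi-definite program (SDP) gives both the optimal value and an optimal solution of an SOS-convex semi-algebraic program. We give a short, self-contained proof of this result in its full generality. The sum-of-squares certificate comes from the point of least norm in one compact convex set of polynomials. This step replaces Lagrangian duality, the minimax theorem and the existence theorem for minimizers of convex polynomials. The same separation lemma gives the recovery of a solution, for which one of the two original hypotheses is unnecessary. We also record the consequence for robust optimization.
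\end{abstract}

{\bf Keywords:} SOS-convex polynomial, nonsmooth convex optimization, semi-definite program, theorem of the alternative, robust optimization.

\section{Introduction}

SOS-convexity, introduced by Helton and Nie \cite{HN}, is a form of convexity that semi-definite programming can certify. Lasserre \cite{Las} showed that programs with SOS-convex polynomial data reduce to a single SDP, and this was extended to minimax programs in \cite{JV} and to robust programs in \cite{JLV}. Chieu, Feng, Gao, Li and Wu \cite{CFGLW} then treated a class of nonsmooth functions that includes the Euclidean norm and the largest eigenvalue. Their main result has two parts: the SDP relaxation is exact \cite[Theorem 4.1]{CFGLW}, and an optimal solution can be read off from its dual \cite[Theorem 4.2]{CFGLW}.

Their proof of exactness, like that of \cite[Theorem 2.3]{JLV}, has four stages. Lagrangian duality gives multipliers. A minimax theorem replaces each nonsmooth function by a polynomial. A theorem of Belousov and Klatte \cite{BK} gives a minimizer of the resulting Lagrangian. Finally, SOS-convexity at this minimizer gives a sum of squares. Yang, Jiao and Lee have obtained a fractional version \cite{YJL1} and a second-order cone version \cite{YJL2}. The latter uses a Farkas lemma for conjugate functions, followed by a separate result that converts nonnegativity into a certificate.

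Another approach starts from Lasserre's Jensen inequality \cite[Theorem 2.6]{Las}. For SOS-convex matrix inequalities, Huang and Nie \cite[Section 3.4]{HuN} show that the moment relaxation is exact and then apply strong duality. This does not carry over directly, because under the hypothesis of \cite[Theorem 4.1]{CFGLW} the relaxation and its dual can have different values (Example \ref{ex:gap}). Theorems of the alternative for SOS-convex systems were developed in \cite{JL}. The work closest to ours in method appears to be that of Guo, Guo and Li \cite[Theorem 5.1]{GGL} on systems with universal quantifiers, of which we have seen only excerpts. They use a Jensen-type inequality to pass from points to linear functionals, and then separate convex sets in a space $\R^{J+1}\times C(\mathcal Y)$, which gives a measure as a multiplier. These arguments suggest a question:
\begin{center}
{\it Can one elementary step produce the multipliers, the polynomials and the sum of squares together?}
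\end{center}
We show that it can. The paper is arranged as follows.
\begin{itemize}
\item[(1)] In Sections 2 and 3, we prove the two known facts that we need, Gordan's alternative and Lasserre's inequality, and describe each function of the program by a compact convex set of polynomials.
\item[(2)] In Section 4, we prove exactness (Theorem \ref{th:exact}) by applying Gordan's alternative once, to these sets together with the normalized sums of squares. This is our main simplification. All the sets are compact and finite-dimensional, so we need neither a minimizer of a polynomial nor the closedness of the cone of sums of squares. For recovery (Theorem \ref{th:recover}) we keep the two comparisons made in \cite{CFGLW}, and observe that they suffice without the exactness theorem or its hypothesis.
\item[(3)] In Section 5, we specialize both theorems to robust optimization.
\end{itemize}
The proofs use only linear algebra and compactness. References are given for credit, and no proof depends on them.

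\section{Preliminaries}

We write $S^t$ for the real symmetric $t\times t$ matrices, and $M\succeq0$ ($M\succ0$) when $M$ is positive semidefinite (definite). Fix an even integer $d\ge2$. Let $\R_d[x]$ be the space of polynomials on $\R^n$ of degree at most $d$, and let $\Sigma^2_d[x]$ be the cone of sums of squares in it. Terms of highest degree cannot cancel in a sum of squares. Hence $\Sigma_d^2[x]=\{v^TWv:W\succeq0\}$, where $v=(1,x_1,\ldots,x_n^{d/2})^T$ lists the monomials of degree at most $d/2$. This cone consists of the nonnegative multiples of the elements of the compact convex set
\[
Q=\{v^TWv:\ W\succeq0,\ \Tr W=1\}.
\]
We have $1\in Q$. Also $0\notin Q$, since each element of $Q$ is a nonempty sum of squares of nonzero polynomials.

The first lemma is the classical alternative of Gordan \cite{Gor}, in its form for compact convex sets, with the usual nearest-point proof.

\begin{lemma}[{\bf Gordan's alternative}]\label{lem:gordan}
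Let $C_1,\ldots,C_k$ be nonempty compact convex sets in a finite-dimensional real vector space. If no linear functional is strictly positive on $C_1\cup\cdots\cup C_k$, then $\sum_i\theta_ic_i=0$ for some $c_i\in C_i$ and $\theta_i\ge0$ with $\sum_i\theta_i=1$.
\end{lemma}
\begin{proof}
The combinations $\sum_i\theta_ic_i$ form a compact convex set $D$ containing every $C_i$. Choose an inner product, and let $e\in D$ have least norm. For $c\in D$, the function $\tau\mapsto\|e+\tau(c-e)\|^2$ on $[0,1]$ is smallest at $0$, so $\langle e,c\rangle\ge\|e\|^2$. The hypothesis now forces $e=0$.
\end{proof}

As in \cite{CFGLW}, we use the first-order form of SOS-convexity from \cite{AP}.

\begin{definition}[{\bf SOS-convex polynomials}]
A polynomial $g$ is {\it SOS-convex} if $g(x)-g(a)-\nabla g(a)^T(x-a)$ is a sum of squares of polynomials in $(x,a)$.
\end{definition}

For a linear functional $L$ on $\R_d[x]$, put $x_L=(L(X_1),\ldots,L(X_n))^T$, where $X_k$ is the $k$th coordinate polynomial. The next lemma and its proof are due to Lasserre \cite[Theorem 2.6]{Las}.

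\begin{lemma}[{\bf Jensen's inequality}]\label{lem:jensen}
If $L(1)=1$ and $L\ge0$ on $\Sigma_d^2[x]$, then $g(x_L)\le L(g)$ for every SOS-convex $g\in\R_d[x]$.
\end{lemma}
\begin{proof}
The polynomial $g(x)-g(x_L)-\nabla g(x_L)^T(x-x_L)$ lies in $\Sigma_d^2[x]$, and $L$ maps it to $L(g)-g(x_L)$.
\end{proof}

\section{SOS-convex semi-algebraic functions}

Take polynomials $h_0,\ldots,h_m\in\R_d[x]$ and matrices $A_0,\ldots,A_m,B_1,\ldots,B_p\in S^t$. They define two linear maps of $w=(w_0,y,z)\in\R\times\R^m\times\R^p$:
\[
H(w)=w_0h_0+\sum_{j=1}^my_jh_j,\qquad
\A(w)=w_0A_0+\sum_{j=1}^my_jA_j+\sum_{l=1}^pz_lB_l.
\]

\begin{definition}[{\bf SOS-convex semi-algebraic functions} \cite{CFGLW}]\label{def:f}
Suppose that
\[
\Omega=\{y\in\R^m:\ \A(1,y,z)\succeq0\text{ for some }z\in\R^p\}
\]
is nonempty and compact, and that every polynomial in
\[
K=\Big\{h_0+\sum_{j=1}^my_jh_j:\ y\in\Omega\Big\}=\{H(w):\ w_0=1,\ \A(w)\succeq0\}
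\]
is SOS-convex. Then $f(x)=\max_{g\in K}g(x)$ is called an {\it SOS-convex semi-algebraic function}.
\end{definition}

The set $K$ is an affine image of $\Omega$, so it is nonempty, compact and convex. In particular, the maximum is attained.

\begin{example}[{\bf Polynomials and the norm}]\label{ex:basic}
An SOS-convex polynomial $f$ is obtained from $h_0=f$, $h_1=\cdots=h_m=0$ and $\Omega=[-1,1]^m$, described by the diagonal matrix with entries $1\pm y_j$. The Euclidean norm is obtained from $h_0=0$, $h_j=X_j$ and $\A(1,y)=\left(\begin{smallmatrix}I&y\\y^T&1\end{smallmatrix}\right)$. In both cases the matrix is positive definite at $y=0$.
\end{example}

\begin{lemma}\label{lem:hom}
If $w_0\ge0$ and $\A(w)\succeq0$, then $H(w)(x)\le w_0f(x)$ for all $x\in\R^n$.
\end{lemma}
\begin{proof}
If $w_0>0$, this holds because $H(w/w_0)\in K$. If $w_0=0$, choose $\bar w$ with $\bar w_0=1$ and $\A(\bar w)\succeq0$, apply the first case to $w+\varepsilon\bar w$, and let $\varepsilon\downarrow0$.
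\end{proof}

\section{Exact SDP relaxation and recovery of solutions}

Let $f_0,\ldots,f_s$ be SOS-convex semi-algebraic functions. We denote the data of $f_i$ by $h^i_j,A^i_j,B^i_l,H_i,\A_i,K_i$. The sizes $p_i$ and $t_i$ may depend on $i$. The program to be solved is
\[
(P)\qquad\inf\{f_0(x):\ f_i(x)\le0,\ i=1,\ldots,s\}.
\]
Its relaxation in \cite{CFGLW} is
\[
(SDP)\qquad
\begin{array}[t]{cl}
\displaystyle\sup_{\mu,w^0,\ldots,w^s}&\mu\\
\text{s.t.}&\displaystyle\sum_{i=0}^sH_i(w^i)-\mu\in\Sigma_d^2[x],\qquad w^0_0=1,\\[3mm]
&w_0^i\ge0,\quad\A_i(w^i)\succeq0,\qquad i=0,\ldots,s,
\end{array}
\]
where $w^i$ collects the variables called $(\lambda^i_0,\ldots,\lambda^i_m,z^i_1,\ldots,z^i_{p_i})$ there. We write $\val(\cdot)$ for optimal values, with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

\begin{theorem}[{\bf Exact SDP relaxation}]\label{th:exact}
Suppose that some $\bar x\in\R^n$ satisfies $f_i(\bar x)<0$ for $i=1,\ldots,s$. Then $\val(P)=\val(SDP)$. If this value is finite, $(SDP)$ attains it.
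\end{theorem}
\begin{proof}
Let $x$ be feasible for $(P)$ and $(\mu,w^0,\ldots,w^s)$ for $(SDP)$. Sums of squares are nonnegative, so Lemma \ref{lem:hom} gives
\begin{equation}\label{eq:weak}
\mu\le\sum_{i=0}^sH_i(w^i)(x)\le f_0(x)+\sum_{i=1}^sw_0^if_i(x)\le f_0(x).
\end{equation}
Thus $\val(SDP)\le r:=\val(P)\le f_0(\bar x)$. If $r=-\infty$ we are done, so let $r$ be finite.

No linear functional $L$ on $\R_d[x]$ is strictly positive on all of the compact convex sets
\[
Q,\quad r-K_0,\quad -K_1,\quad\ldots,\quad -K_s.
\]
Indeed, such an $L$ is nonnegative on $\Sigma_d^2[x]$, and since $1\in Q$ we may scale it so that $L(1)=1$. Lemma \ref{lem:jensen} then gives $f_i(x_L)\le\max_{g\in K_i}L(g)$, which is less than $r$ for $i=0$ and negative for $i\ge1$. So $x_L$ is a feasible point with value below $r$, which is impossible.

By Lemma \ref{lem:gordan}, there are $\sigma\in Q$, $g_i\in K_i$ and nonnegative $\theta,\theta_0,\ldots,\theta_s$ with sum $1$ such that
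\begin{equation}\label{eq:cert}
\theta_0(g_0-r)+\sum_{i=1}^s\theta_ig_i=\theta\sigma.
\end{equation}
Suppose that $\theta_0=0$. Since $\sigma(\bar x)\ge0$ and $g_i(\bar x)<0$ for $i\ge1$, evaluation at $\bar x$ gives $\theta_1=\cdots=\theta_s=0$. Then $\theta=1$ and $\sigma=0$, although $0\notin Q$. Hence $\theta_0>0$.

Write $g_i=H_i(u^i)$ with $u^i_0=1$ and $\A_i(u^i)\succeq0$. Dividing \eqref{eq:cert} by $\theta_0$ shows that $\mu=r$ and $w^i=(\theta_i/\theta_0)u^i$ are feasible for $(SDP)$.
\end{proof}

We turn to optimal solutions. The dual of $(SDP)$ has as variables a linear functional $L$ on $\R_d[x]$ and matrices $Z_i\in S^{t_i}$. With the abbreviation $\nu_i=L(h_0^i)+\Tr(Z_iA_0^i)$, it reads
\[
(SDP^*)\qquad
\begin{array}[t]{cl}
\displaystyle\inf_{L,Z_0,\ldots,Z_s}&\nu_0\\
\text{s.t.}&\nu_1,\ldots,\nu_s\le0,\qquad Z_0,\ldots,Z_s\succeq0,\\[1mm]
&L(1)=1,\qquad L\ge0\text{ on }\Sigma_d^2[x],\\[1mm]
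&L(h_j^i)+\Tr(Z_iA_j^i)=0,\qquad\Tr(Z_iB_l^i)=0,
\end{array}
\]
where the last line ranges over $0\le i\le s$, $1\le j\le m$ and $1\le l\le p_i$. This is the problem $(SDP^*)$ of \cite{CFGLW}. There $L$ is listed by its values on monomials, and its nonnegativity on $\Sigma_d^2[x]$ is written in the equivalent form $L(vv^T)\succeq0$. By comparing coefficients, we see that the last line of constraints holds exactly when, for each $i$,
\begin{equation}\label{eq:const}
L\big(H_i(1,y,z)\big)+\Tr\big(Z_i\A_i(1,y,z)\big)\quad\text{is constant in }(y,z).
\end{equation}
The constant is then $\nu_i$.

The matrices $Z_i$ will come from the following standard form of semi-definite duality (see \cite{BN}). It follows from Lemma \ref{lem:gordan} by the argument just used.

\begin{lemma}[{\bf Semi-definite Farkas lemma}]\label{lem:farkas}
Let $M:\R^k\to S^t$ and $\varphi:\R^k\to\R$ be affine. Suppose that $M(\bar u)\succ0$ for some $\bar u$, and that $\varphi(u)\ge0$ whenever $M(u)\succeq0$. Then $\varphi=c+\Tr(ZM(\cdot))$ for some $c\ge0$ and $Z\succeq0$.
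\end{lemma}
\begin{proof}
In the space of affine functions on $\R^k$, consider the compact convex set
\[
C=\{c+\Tr(ZM(\cdot)):\ c\ge0,\ Z\succeq0,\ c+\Tr Z=1\}.
\]
Suppose that a linear functional $L$ is strictly positive on $C\cup\{-\varphi\}$. As $1\in C$, we may take $L(1)=1$, and then $L$ is evaluation at a point $u$. This gives $M(u)\succ0$ and $\varphi(u)<0$, a contradiction. By Lemma \ref{lem:gordan}, $(1-\theta)\varphi=\theta\psi$ for some $\psi\in C$ and $\theta\in[0,1]$. Since $\psi(\bar u)>0$, we have $\theta\ne1$, and we divide by $1-\theta$.
\end{proof}

\begin{theorem}[{\bf Recovery of a solution}]\label{th:recover}
Suppose that for each $i=0,\ldots,s$ there is $(\bar y^i,\bar z^i)$ with $\A_i(1,\bar y^i,\bar z^i)\succ0$. Then $\val(P)=\val(SDP^*)$, and if one of these problems has an optimal solution, so does the other. Whenever $(L,Z_0,\ldots,Z_s)$ is optimal for $(SDP^*)$, the point $x_L$ is optimal for $(P)$.
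\end{theorem}
\begin{proof}
Let $(L,Z_0,\ldots,Z_s)$ be feasible for $(SDP^*)$. The trace in \eqref{eq:const} is nonnegative when $\A_i(1,y,z)\succeq0$, so $L\le\nu_i$ on $K_i$. Lemma \ref{lem:jensen} gives $f_i(x_L)\le\nu_i$ for all $i$. Thus $x_L$ is feasible for $(P)$, with value at most $\nu_0$.

Conversely, let $a$ be feasible for $(P)$, and let $L$ be evaluation at $a$. Apply Lemma \ref{lem:farkas} to $M(y,z)=\A_i(1,y,z)$ and $\varphi(y,z)=f_i(a)-H_i(1,y,z)(a)$. It gives $c_i\ge0$ and $Z_i\succeq0$ for which \eqref{eq:const} holds with constant $\nu_i=f_i(a)-c_i$. Thus $(L,Z_0,\ldots,Z_s)$ is feasible for $(SDP^*)$, with value at most $f_0(a)$.

Both constructions preserve feasibility and neither increases the objective value. All the assertions follow.
\end{proof}

In \cite[Theorem 4.2]{CFGLW}, the hypothesis of Theorem \ref{th:exact} is assumed as well. We close the section with two examples showing that each of our theorems needs its own hypothesis, even when the other one holds. Both adapt well-known duality gaps. The first is Duffin's; for the second, compare \cite{VB}.

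\begin{example}[{\bf Recovery without exactness}]
Minimize $x_2$ subject to $\|x\|-x_1\le0$ on $\R^2$, using the matrices of Example \ref{ex:basic}. The feasible set is $\{x_1\ge0,\ x_2=0\}$, so $\val(P)=0$. By Theorem \ref{th:recover}, $(SDP^*)$ has optimal solutions, and each gives a minimizer. However, $(SDP)$ is infeasible. Otherwise the first two inequalities of \eqref{eq:weak}, which hold for all $x$, would give $\mu\le x_2+w_0^1(\|x\|-x_1)$. Letting $x_1\to\infty$ would give $\mu\le x_2$ for every real $x_2$.
\end{example}

\begin{example}[{\bf Exactness without recovery}]\label{ex:gap}
Let $n=m=p=1$, $d=2$ and $s=0$, and drop the index $i$. Take $h_0=(x-1)^2$, $h_1=2x$ and
\[
\A(1,y,z)=\begin{pmatrix}0&y&0&0\\y&z&0&0\\0&0&1+y&0\\0&0&0&1-y\end{pmatrix}.
\]
Then $\Omega=\{0\}$ and $f_0=(x-1)^2$, so $\val(P)=\val(SDP)=0$ and the only minimizer is $1$. In $(SDP^*)$ we have $Z_{22}=0$, hence $Z_{12}=0$ and $2x_L+Z_{33}-Z_{44}=0$. Therefore
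\[
\nu_0=L(h_0)+Z_{33}+Z_{44}\ge(x_L-1)^2+2|x_L|\ge1.
\]
Evaluation at $0$, with $Z=0$, attains this bound. So $\val(SDP^*)=1$, and the recovered point $0$ is not optimal for $(P)$.
\end{example}

\section{Applications to robust optimization}

The robust program treated in \cite[Section 5]{CFGLW} has the form
\[
(RP)\qquad\inf\Big\{f(x):\ h_0^i(x)+\sum_{j=1}^my_jh_j^i(x)\le0\ \text{ for all }y\in\mathcal U_i,\ i=1,\ldots,s\Big\},
\]
with nonempty compact uncertainty sets
\[
\mathcal U_i=\Big\{y\in\R^m:\ y_1,\ldots,y_{k_i}\ge0,\ \ A_0^i+\sum_{j=1}^my_jA_j^i\succeq0\Big\}.
\]
Here $f$ and $h^i_0,\ldots,h^i_{k_i}$ are SOS-convex, and the remaining $h^i_j$ are affine. Each constraint polynomial is therefore SOS-convex for every $y\in\mathcal U_i$. Append $y_1,\ldots,y_{k_i}$ to the matrix as a diagonal block, and represent $f$ as in Example \ref{ex:basic}. This puts $(RP)$ in the form $(P)$.

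By Theorem \ref{th:exact}, the relaxation is exact if some point satisfies all the robust constraints strictly. By Theorem \ref{th:recover}, every optimal solution of the dual gives a robust optimal solution, provided that each $\mathcal U_i$ contains a point at which $y_1,\ldots,y_{k_i}>0$ and the matrix is positive definite. This last condition involves only the uncertainty sets, so recovery does not require a strictly feasible point of $(RP)$.

\end{document}
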